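\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\title{Entropic limit theorems for FKG systems with regular long-range
covariances in two or more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sums of stationary FKG random variables over cubes of side $L$ in
$\Z^d$, $d\geq2$, without assuming finite susceptibility. We impose a
regularity condition on the covariance, which allows decay like $|u|^{-\alpha}$
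for every $\alpha>0$ other than $d-1$ (with a H\"older bound if $\alpha<d-1$).
We also assume that the standardised sums do not tend to zero along a
subsequence. Then every weak limit, Gaussian or not, has a density of finite
entropy, and weak convergence becomes convergence in variation and entropy
after a normal perturbation of variance $1/L$. No perturbation is needed if
the truncated susceptibility is $O(L^2)$ and a local smoothness condition
holds. Under the regularity and smoothness conditions, a system with slowly
varying susceptibility obeys the entropic Central Limit Theorem exactly when
the squared standardised sums are uniformly integrable. We also obtain a local
limit theorem in variation for the voter model in dimensions $d\geq3$.
\end{abstract}

\section{Introduction and notation}

Gnedenko and Korolev \cite{gk} ask whether the limit theorems of probability
can be read as versions of the second law of thermodynamics. For independent
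identically distributed summands, Barron \cite{barron} showed that the entropy
of the standardised sum tends to its maximum as soon as it is ever finite.
Johnson \cite{johnson} took the question to the FKG systems of statistical
physics. He proved convergence of Fisher information for sums perturbed by a
fixed normal variable, and deduced convergence in relative entropy under a
further integrability condition. Like Newman's Central Limit Theorem
\cite{newman}, these results require finite susceptibility, meaning that the
covariances are summable.

Finite susceptibility fails at a critical point, and in massless systems such
as the voter model. Neighbouring blocks may then stay correlated however large
they are, so there is no approximate convolution to exploit. The limit need
not be Gaussian, and it is not clear that it has a density at all.

We show that entropy converges in this regime as well. The smoothing comes
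from stationarity. If we slide the cube by a random amount, the law of the sum
does not change. It is therefore an average of the occupation measures of the
paths which the sum traces out as the cube moves. The increments of these
paths are sums over faces of the cube. When $d\geq2$ a face is itself a large
FKG system, and this lets us prove that the occupation measures are smooth.

\begin{definition}
Random variables are FKG (or associated) if any two coordinatewise increasing,
square integrable functions of finitely many of them have non-negative
covariance.
\end{definition}

Throughout, $d\geq2$ and $(X_u)_{u\in\Z^d}$ is a stationary FKG system with
$\E X_0=0$ and $0<\E X_0^2<\infty$. We write $|u|$ for the supremum norm. The
letters $c,C$ denote positive constants which may depend on the system and may
change from line to line, and $a\asymp b$ means $ca\leq b\leq Ca$.

\begin{definition}
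The covariance, the truncated susceptibility and the mean covariance are
\[
G(u)=\cov(X_0,X_u),\qquad K(r)=\sum_{|u|\leq r}G(u),\qquad g(r)=K(r)/r^d .
\]
For finite $A$ put $S(A)=\sum_{u\in A}X_u$. With
$\Lambda_L=\{0,\dots,L-1\}^d$, put $S_L=S(\Lambda_L)$, $\sigma_L^2=\var S_L$
and $U_L=S_L/\sigma_L$.
\end{definition}

\begin{definition}
For $W$ with density $f$, write $h(W)=h(f)=-\int f\log f$. Variables with
densities $f_L$ converge to $W$ \emph{in variation and entropy} if $h(f)$ is
finite, $\int|f_L-f|\to0$ and $h(f_L)\to h(f)$.
\end{definition}

The relative entropy with respect to the standard normal density $\phi$ is
\begin{equation}\label{eq:D}
D(W\|\phi)=\tfrac12\log2\pi+\tfrac12\E W^2-h(W).
\end{equation}
We write $Z^{(\tau)}$ for an $N(0,\tau)$ variable and $\Theta$ for a uniform
variable on $[0,1]$, both independent of everything else.

\begin{condition}[Regularity]\label{c:reg}
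We have $G(u)\leq Cg(|u|)$ for $u\neq0$, and for some $\kappa\in(0,1)$ one of
the following holds.
\begin{itemize}
\item[{\rm(S)}] Slow growth: $K(R)/K(r)\leq C(R/r)^{1-\kappa}$ for
$R\geq r\geq1$.
\item[{\rm(F)}] Fast growth:
$c(R/r)^{1+\kappa}\leq K(R)/K(r)\leq C(R/r)^{d-\kappa}$ for $R\geq r\geq1$, and
\[
|G(u+v)-G(u)|\leq C(|v|/|u|)^{\kappa}g(|u|)
\qquad\text{for }0<|v|\leq|u|/2 .
\]
\end{itemize}
\end{condition}

If $G(u)\asymp|u|^{-\alpha}$, then Condition \ref{c:reg} holds in case (S) for
every $\alpha>d-1$. It holds in case (F) for $0<\alpha<d-1$, provided that the
H\"older bound does. The susceptibility is infinite whenever $\alpha\leq d$.

\begin{condition}[Non-degeneracy]\label{c:nd}
$\inf_L\E|U_L|>0$.
\end{condition}

This is implied by uniform integrability of the $U_L^2$, and so by a bound
$\E U_L^4\leq C$ such as the Lebowitz inequality provides.

\begin{theorem}\label{t:main}
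Consider a stationary FKG system on $\Z^d$, $d\geq2$, satisfying Condition
\ref{c:reg}. Every weak limit point of $(U_L)$ has a density if and only if
Condition \ref{c:nd} holds. In that case, suppose that $U_L\Rightarrow W$
along a subsequence.
\begin{enumerate}
\item The density $f$ of $W$ has finite entropy, and
$\int|f(x+t)-f(x)|\,dx\leq C|t|^c$.
\item If $\tau_L\to0$ and $\liminf L\tau_L>0$, then $U_L+Z^{(\tau_L)}\to W$ in
variation and entropy along the subsequence. In case {\rm(F)} it is enough
that $\tau_L\to0$ and $\liminf L^2\tau_L>0$.
\end{enumerate}
\end{theorem}

The $X_u$ may be discrete here, and no Gibbs property is assumed. To remove
the perturbation altogether we need some randomness at the level of single
sites.

\begin{condition}[Local smoothness]\label{c:loc}
One of the following holds for all $L$.
\begin{itemize}
\item[{\rm(a)}] $\tv(S_L,S_L+t)\leq C|t|L^{-d/2}$ for all real $t$.
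\item[{\rm(b)}] $X_0$ takes values in a translate of $\Z$, and
$\tv(S_L,S_L+t)\leq C|t|L^{-d/2}+CL^{-c}$ for all integers $t$.
\end{itemize}
\end{condition}

This asks only for the smoothness that independent summands would give. When
the susceptibility is infinite, $L^{d/2}$ is negligible compared with
$\sigma_L$. The condition is usually checked by conditioning, as in Section
\ref{s:ex}.

In case (a) put $\widetilde U_L=U_L$. In case (b) put
$\widetilde U_L=(S_L+\Theta-\frac12)/\sigma_L$. Its density is the histogram of
$U_L$, and $h(\widetilde U_L)=H(S_L)-\log\sigma_L$, where $H$ is discrete
entropy.

\begin{theorem}\label{t:local}
Consider a stationary FKG system on $\Z^d$, $d\geq2$, satisfying Conditions
\ref{c:reg}, \ref{c:nd} and \ref{c:loc}, with $K(L)=O(L^2)$. If
$U_L\Rightarrow W$ along a subsequence, then $\widetilde U_L\to W$ in
variation and entropy along that subsequence.
\end{theorem}

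The bound $K(L)=O(L^2)$ is automatic in case (S), and also when $d=2$. For
power laws it means $\alpha\geq d-2$, so the free field exponent is included.

\begin{corollary}\label{c:clt}
Consider a stationary FKG system on $\Z^d$, $d\geq2$, satisfying Condition
\ref{c:loc}.
\begin{enumerate}
\item If Condition \ref{c:reg} holds and $K(L)=O(L^2)$, then
$D(\widetilde U_L\|\phi)\to0$ if and only if $U_L\Rightarrow N(0,1)$.
\item If $K$ is slowly varying and $G(u)\leq Cg(|u|)$ for $u\neq0$, then
$D(\widetilde U_L\|\phi)\to0$ if and only if $(U_L^2)$ is uniformly
integrable.
\end{enumerate}
\end{corollary}

The slowly varying regime was proposed by Newman \cite{newman}, and is
discussed but not treated in \cite{johnson}. Herrndorf \cite{herrndorf} showed
that slow variation alone does not give even weak convergence to the normal,
and Bulinski \cite{bulinski} showed that uniform integrability is the
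criterion for it.

\begin{corollary}\label{c:voter}
Let $N_L$ be the number of ones in $\Lambda_L$ under the extremal equilibrium
of density $\varrho\in(0,1)$ of the nearest-neighbour voter model on $\Z^d$,
$d\geq3$. With $\sigma_L^2=\var N_L\asymp L^{d+2}$,
\[
\sum_{n\in\Z}\Big|\pr(N_L=n)-\frac1{\sigma_L}
\phi\Big(\frac{n-\varrho L^d}{\sigma_L}\Big)\Big|\to0,
\qquad H(N_L)-\tfrac12\log(2\pi e\sigma_L^2)\to0 .
\]
\end{corollary}

{\bf Note}: our method does not cover $d=1$, or the exponent $\alpha=d-1$ which
separates (S) from (F). For $\alpha<d-2$ we do not remove the perturbation.

Dobrushin and Tirozzi \cite{dt} deduce local from integral Central Limit
Theorems for Gibbs fields, and Procacci and Scoppola \cite{ps} extend this to
absolutely summable pair potentials at any temperature. These results are
uniform in the lattice point, but they require the variance to be proportional
to the volume. Carlen and Soffer \cite{cs} use entropy to prove weak
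convergence for weakly dependent block spins. Under long-range dependence,
strong forms of convergence have been obtained from special structure. Examples
are functionals of Gaussian fields \cite{bn,nps} and linear fields \cite{fps}.
Camia, Garban and Newman \cite{cgn} use planar random-cluster estimates to
prove that the limiting critical Ising magnetisation in two dimensions has a
smooth density. Closest in spirit to Theorem \ref{t:main} is the work of
O'Brien and Vervaat \cite{ov}, who use stationarity of increments and
self-similarity to exclude non-zero atoms.

Smoothing a law along a family of transformations is the idea of the
stratification method of Davydov, Lifshits and Smorodina \cite{dls}. Our
Fourier estimate for occupation measures follows Berman \cite{berman}, and
Lemma \ref{l:conc} adapts the concentration inequality technique of Stein's
method (see Chen and Shao \cite{chenshao}).

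\section{Entropy and convolution}\label{s:ent}

De Bruijn's identity adds up the entropy gained as a normal perturbation
grows. We use uniform perturbations and double their length, since the gain at
each step is then controlled by total variation.

\begin{definition}
For a random variable $Y$ and $\ell>0$, define
\[
\Delta_Y(\ell)=\tv(Y+\ell\Theta,\;Y+\ell\Theta+\ell),\qquad
A_Y(\ell)=\sum_{i\geq1}\Delta_Y(2^{-i}\ell).
\]
We abbreviate $\Delta_{S_L}$ to $\Delta_L$.
\end{definition}

The quantity $\Delta_Y(\ell)$ is unchanged by translating $Y$, or by scaling
$Y$ and $\ell$ together. It is convex in the law of $Y$. Hence it is at most
the mean of its values for the conditional laws given any $\sigma$-field, and
adding an independent variable to $Y$ cannot increase it. For $Y,Y'$ on one
probability space,
\begin{equation}\label{eq:Delta}
\Delta_Y(\ell)\leq\tv(Y,Y+\ell),\qquad
|\Delta_Y(\ell)-\Delta_{Y'}(\ell)|\leq2\E\min(1,|Y-Y'|/\ell).
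\end{equation}
The second bound holds because
$\tv(y+\ell\Theta,y'+\ell\Theta)=\min(1,|y-y'|/\ell)$.

Define $s_L=L^{(d-1)/2}$ in case (S) and $s_L=\sigma_L/L$ in case (F). This is
the size of the sum over one face of the cube. Our principal estimate controls
all scales from $s_L$ up to $\sigma_L$.

\begin{theorem}\label{t:key}
Under Conditions \ref{c:reg} and \ref{c:nd} there are $c,C$ such that, for all
$\epsilon,\delta\in(0,1)$,
\[
\limsup_{L\to\infty}\sum_{j:\ \epsilon s_L\leq2^j\leq\delta\sigma_L}
\Delta_L(2^j)\leq C\delta^c .
\]
\end{theorem}

We prove this in Section \ref{s:proof}. The rest of this section deduces the
limit theorems from it.

\begin{lemma}\label{l:dyadic}
Let $Y$ have finite variance, and let $p_\ell$ be the density of
$Y+\ell\Theta$. If $A_Y(\ell)<\infty$, then $Y$ has a density $p$, and
\[
\|p-p_\ell\|_1\leq A_Y(\ell),\qquad 0\leq h(p_\ell)-h(p)\leq A_Y(\ell)\log2 .
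\]
\end{lemma}
\begin{proof}
Put $q_\ell=p_\ell(\cdot-\ell)$. Then $p_{2\ell}=(p_\ell+q_\ell)/2$, so
$\|p_{2\ell}-p_\ell\|_1=\Delta_Y(\ell)$. These densities are bounded and have
finite variance, so their entropies are finite. By concavity, the binary
entropy function satisfies $0\leq\log2-H_2(t)\leq|2t-1|\log2$. This gives the
standard bound on Jensen--Shannon divergence,
\[
0\leq h(p_{2\ell})-h(p_\ell)
=\int p_{2\ell}\Big(\log2-H_2\Big(\frac{p_\ell}{p_\ell+q_\ell}\Big)\Big)
\leq\Delta_Y(\ell)\log2 .
\]
The sequence $p_{2^{-i}\ell}$ is Cauchy in $L^1$, and its limit $p$ is a
density for $Y$. Convolution increases entropy, so $h(p_{2^{-i}\ell})\geq
h(p)$. Lower semicontinuity of relative entropy and \eqref{eq:D} give
$\limsup_ih(p_{2^{-i}\ell})\leq h(p)$. Both claims now follow by telescoping.
\end{proof}

\begin{proposition}\label{p:compact}
Suppose that $W_L=Y_L/\sigma_L$ is bounded in $L^2$, that $W_L\Rightarrow W$
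along a subsequence, and that for all $\delta\in(0,1)$
\begin{equation}\label{eq:sum}
\limsup_{L\to\infty}\sum_{j\in\Z:\ 2^j\leq\delta\sigma_L}\Delta_{Y_L}(2^j)
\leq C\delta^c .
\end{equation}
Then $W$ has a density as in part 1 of Theorem \ref{t:main}, and $W_L\to W$ in
variation and entropy along the subsequence.
\end{proposition}
\begin{proof}
Put $\delta_{L,i}=2^{\lfloor\log_2\sigma_L\rfloor-i}/\sigma_L$. It suffices to
argue along further subsequences on which
$\delta_{L,i}\to\delta_i=\lambda2^{-i}$, for some $\lambda\in[\frac12,1]$. By
Skorokhod's theorem we may suppose that $W_L\to W$ almost surely. Then for
fixed $i$ we have $W_L+\delta_{L,i}\Theta\to W+\delta_i\Theta$ in variation,
and $\Delta_{W_L}(\delta_{L,i})\to\Delta_W(\delta_i)$.

The entropies of these perturbed variables converge too. Their densities $p$
are uniformly bounded for fixed $i$, so bounded convergence applies on
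$[-R,R]$. Moreover $|p\log p|\leq C_ip^{3/4}$, and by H\"older's inequality
\[
\int_{|x|>R}p^{3/4}\leq\Big(\int x^2p\Big)^{3/4}
\Big(\int_{|x|>R}x^{-6}\Big)^{1/4},
\]
which is uniformly small for large $R$.

By Fatou's lemma and \eqref{eq:sum},
$A_W(\delta_i)\leq\limsup_LA_{W_L}(\delta_{L,i})\leq C2^{-ci}$. Apply Lemma
\ref{l:dyadic} to $W_L$ and to $W$, and let first $L$ and then $i$ tend to
infinity. This proves convergence in variation and entropy. The lemma also
gives $\|f(\cdot+t)-f\|_1\leq C2^{-ci}+2|t|/\delta_i$, and for $|t|\leq1$ we
choose $\delta_i\asymp|t|^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
If Condition \ref{c:nd} fails, then $U_L\to0$ in probability along a
subsequence, and this limit has no density.

Suppose that it holds, and take $Y_L=S_L+\sigma_LZ^{(\tau_L)}$. Since
$\sigma_L^2\geq G(0)L^d$, the assumption on $\tau_L$ gives
$\liminf\sigma_L\sqrt{\tau_L}/s_L>0$. Also
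\[
\Delta_{Y_L}(\ell)\leq
\min\Big(\Delta_L(\ell),\frac{\ell}{\sigma_L\sqrt{\tau_L}}\Big).
\]
So the terms of \eqref{eq:sum} with $2^j<\epsilon s_L$ contribute
$O(\epsilon)$, and Theorem \ref{t:key} bounds the others. Letting
$\epsilon\to0$ gives \eqref{eq:sum}, and Proposition \ref{p:compact} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:local}]
Since $\sigma_L^2\leq L^dK(L)=O(L^{d+2})$, we have $s_L\leq CL^{d/2}$. In case
(a) take $Y_L=S_L$. By \eqref{eq:Delta}, the terms with $2^j<\epsilon s_L$
again contribute $O(\epsilon)$.

In case (b) take $Y_L=S_L+\Theta-\frac12$, so that $\Delta_{Y_L}\leq\Delta_L$.
The terms with $1\leq2^j<\epsilon s_L$ contribute $O(\epsilon+L^{-c}\log L)$.
For $\ell<1$ we have $\tv(Y_L,Y_L+\ell)=\ell\,\tv(S_L,S_L+1)$, so the terms
with $j<0$ contribute $o(1)$. In both cases we finish as before.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:clt}]
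If $U_L\Rightarrow N(0,1)$, then $\E|U_L|\to\sqrt{2/\pi}$, so Condition
\ref{c:nd} holds. Theorem \ref{t:local} and \eqref{eq:D} give
$D(\widetilde U_L\|\phi)\to0$. The converse follows from Pinsker's inequality.

A slowly varying $K$ satisfies (S), by Potter's bounds. So part 2 reduces to
the known equivalence of the weak Central Limit Theorem with uniform
integrability \cite{newman,bulinski}, whose proof we recall. Since
$(1-\epsilon)^dK(\epsilon L)\leq\sigma_L^2/L^d\leq K(L)$, we have
$\sigma_L^2\sim L^dK(L)$. Fix $k$ and cut $\Lambda_L$ into $k^d$ cubes of side
$r=\lfloor L/k\rfloor$ and a remainder. As $k^d\sigma_r^2\sim\sigma_L^2$, the
variance of the remainder and the covariances between the pieces are
$o(\sigma_L^2)$. By \eqref{eq:newchar} below,
\[
\E e^{itU_L}-\big(\E\exp(itk^{-d/2}U_r)\big)^{k^d}\to0 .
\]
Uniform integrability gives $\E e^{isU_r}=1-s^2/2+o(s^2)$ uniformly in $r$, and
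we let $k\to\infty$. Conversely, weak convergence to $N(0,1)$ together with
$\E U_L^2=1$ implies uniform integrability.
\end{proof}

\section{Proof of the smoothness estimate}\label{s:proof}

We assume Conditions \ref{c:reg} and \ref{c:nd} throughout this section. In
case (S) the sum traces out a rough path with nearly Gaussian increments as
the cube moves. In case (F) the path is nearly differentiable, and we must
show that its slope is rarely small. We begin with tools common to both.

In either case $K(2r)\leq CK(r)$ for $r\geq1$. Also
$(r/2)^dK(r/2)\leq\sigma_r^2\leq r^dK(r)$. Hence
\begin{equation}\label{eq:basic}
\sigma_r^2\asymp r^dK(r)=r^{2d}g(r),\qquad
g(R)\leq C(r/R)^\kappa g(r)\quad(R\geq r\geq1).
\end{equation}

\begin{lemma}[Newman \cite{newman}]
Let $Y=(Y_1,\dots,Y_n)$ be FKG with finite variances. If real functions
$f_1,f_2$ are Lipschitz in the $j$th variable with constants $a_j,b_j$
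respectively, then
\begin{equation}\label{eq:newcov}
|\cov(f_1(Y),f_2(Y))|\leq\sum_{j,k}a_jb_k\cov(Y_j,Y_k).
\end{equation}
For real $t_1,\dots,t_n$,
\begin{equation}\label{eq:newchar}
\Big|\E e^{i\sum t_jY_j}-\prod_j\E e^{it_jY_j}\Big|
\leq\sum_{j<k}|t_jt_k|\cov(Y_j,Y_k).
\end{equation}
\end{lemma}

\begin{lemma}\label{l:nd}
Suppose that $\E Y=0$, $\E Y^2\leq a^2$ and $\E|Y|\geq\epsilon a>0$. Then
$\pr(Y\geq\epsilon a/4)\geq\epsilon^2/16$. There is also $c=c(\epsilon)$ such
that $|\E e^{itY}|\leq\exp(-ct^2a^2)$ whenever $|t|a\leq c$.
\end{lemma}
\begin{proof}
The first claim follows from
$\epsilon a/2\leq\E Y^+\leq\epsilon a/4+a\,\pr(Y\geq\epsilon a/4)^{1/2}$. It
applies to $-Y$ as well. So if $Y'$ is an independent copy, Chebyshev's
inequality gives $M=M(\epsilon)$ with
$\pr(\epsilon a/2\leq|Y-Y'|\leq Ma)\geq\epsilon^4/512$. Now use
$1-|\E e^{itY}|^2=\E(1-\cos t(Y-Y'))$, and $1-\cos x\geq x^2/3$ for
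$|x|\leq1$.
\end{proof}

The next lemma bounds concentration for sums with both signs. Only the
covariance between terms of opposite sign appears as an additive error.

\begin{lemma}\label{l:conc}
Let $Y_1,\dots,Y_N,Y_+,Y_-$ be FKG with mean zero and finite variances.
Suppose that $\pr(Y_i\geq b)\geq p$ for $1\leq i\leq N$, where $b,p>0$. Put
$Y=\sum_{i=1}^NY_i$, $\sigma^2=\var Y$ and $T=Y+Y_+-Y_-$. Then for $t\geq b$,
\[
\pr(|T|\leq t)\leq\frac{32}{p^2}\cdot\frac{t\sigma+\cov(Y,Y_-)}{Nb^2}.
\]
\end{lemma}
\begin{proof}
We may assume $\sigma\leq Nb$, since otherwise the bound exceeds 1. Let
$f(x)=\max(-2t,\min(x,2t))$. As $f$ is increasing and 1-Lipschitz,
$f(T-Y_i)+Y_-$ is an increasing function of all the variables. Hence
$\E Y_if(T-Y_i)\geq-\cov(Y_i,Y_-)$, and
\[
\sum_i\E\,Y_i\big(f(T)-f(T-Y_i)\big)\leq\E Yf(T)+\cov(Y,Y_-)
\leq2t\sigma+\cov(Y,Y_-).
\]
Each variable $Y_i(f(T)-f(T-Y_i))$ is non-negative. It is at least $b^2/4$ if
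$|T|\leq t$ and $Y_i\geq b/2$.

Let $\theta$ be 0 below $b/2$, 1 above $b$, and linear in between, and put
$Q=\sum_i\theta(Y_i)$. The last display gives
\[
\pr(|T|\leq t,\ Q\geq Np/2)\leq\frac{16\,(t\sigma+\cov(Y,Y_-))}{pNb^2}.
\]
Also $\E Q\geq Np$, and $\var Q\leq4\sigma^2/b^2$ by \eqref{eq:newcov}. So
$\pr(Q<Np/2)\leq16\sigma^2/(pNb)^2\leq16t\sigma/(p^2Nb^2)$.
\end{proof}

\subsection{Slow growth}

Assume (S). For $1\leq k\leq L$ put
\[
T_k=S(\Lambda_L+ke_1)-S(\Lambda_L),\qquad \Sigma_k^2=L^{d-1}kK(k),
\]
and let $T_0=0$. Thus $T_k$ is the difference of the sums over two slabs of
thickness $k$.

\begin{lemma}\label{l:slab}
For $1\leq k\leq L/2$ and real $t$, we have $\E T_k^2\leq C\Sigma_k^2$ and
\[
|\E e^{itT_k}|\leq\exp(-ct^2\Sigma_k^2)+Ct^2\Sigma_k^2(k/L)^{\kappa/4}.
\]
\end{lemma}
\begin{proof}
For $r\geq k$, Condition \ref{c:reg} gives
\begin{equation}\label{eq:tail}
\sum_{|u_1|\leq k,\ |u|>r}G(u)\leq Ck\sum_{n>r}n^{-2}K(n)
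\leq CK(k)(k/r)^\kappa .
\end{equation}
In particular $\sum_{|u_1|\leq k}G(u)\leq CK(k)$. So any subset $A$ of a slab
of thickness $k$ has $\var S(A)\leq C|A|K(k)$, which proves the first claim.

For the second we may assume that $L/k$ is large, since otherwise the right
side is at least 1 for suitable $C$. Put $m=\lfloor\sqrt{L/k}\rfloor$. Cut each
slab into $n=\lfloor L/(mk)\rfloor^{d-1}$ plates of shape
$k\times(mk)^{d-1}$, and one remaining piece.

We first bound the covariances between different pieces. A fraction at most
$Cm^{-1/2}$ of the sites of a slab lie within distance $k\sqrt m$ of another
piece of that slab. Each such site contributes at most $CK(k)$. By
\eqref{eq:tail}, each other site contributes at most $CK(k)m^{-\kappa/2}$. The
two slabs are at distance at least $L/2$, so the covariance between them is at
most $C(kL^{d-1})^2g(L)\leq C\Sigma_k^2(k/L)^\kappa$. By \eqref{eq:newchar},
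if $P$ is one plate,
\[
|\E e^{itT_k}|\leq|\E e^{itS(P)}|^n+Ct^2\Sigma_k^2(k/L)^{\kappa/4}.
\]

The plate consists of $N=m^{d-1}$ cubes of side $k$, and
$\var S(P)\leq CN\sigma_k^2$. By Condition \ref{c:nd} and Lemma \ref{l:nd}, we
can apply Lemma \ref{l:conc} to these cubes with $b=c\sigma_k$ and $Y_\pm=0$.
Since $N$ is large, it gives $\pr(|S(P)|\leq c\sqrt N\sigma_k)\leq\frac12$.
Thus Lemma \ref{l:nd} applies to $S(P)$, with
$a^2\asymp N\sigma_k^2\asymp\Sigma_k^2/n$. This proves the claim when
$t^2\Sigma_k^2\leq cn$. For larger $|t|$ the claim is trivial, because
$d\geq2$ gives $n\geq c(L/k)^{1/2}$.
\end{proof}

\begin{proposition}\label{p:slow}
In case {\rm(S)}, for each $\epsilon\in(0,1]$ there is $C_\epsilon$ such that
$\Delta_L(\ell)\leq C_\epsilon(\ell/\sigma_L)^c$ for all
$\ell\geq\epsilon s_L$.
\end{proposition}
\begin{proof}
Constants $C$ in this proof may depend on $\epsilon$. We may assume that
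$\delta=\ell/\sigma_L$ is small. Since $\Sigma_L\asymp\sigma_L$, there is a
least $k_0\geq1$ with $\Sigma_{k_0}\geq\ell$. By (S),
\[
k'/k\leq\Sigma_{k'}^2/\Sigma_k^2\leq C(k'/k)^{2-\kappa}\qquad(k'\geq k).
\]
Together with $\Sigma_1\leq C\ell$, this gives $\Sigma_{k_0}\leq C\ell$ and
$k_0\leq C\delta L$. Put $M=\lceil\delta^{-\kappa/20}\rceil$ and $n=Mk_0$. Then
$n\leq L/2$, and
\begin{equation}\label{eq:range}
\ell^2k/k_0\leq\Sigma_k^2\leq C\ell^2M^{2-\kappa}\qquad(k_0\leq k\leq n).
\end{equation}

If $k$ is uniform on $\{0,\dots,n-1\}$ and independent of $X$, then
$S(\Lambda_L+ke_1)$ has the law of $S_L$. Given $X$, its law is a translate of
the occupation measure $\mu$ which puts mass $1/n$ at each of
$T_0,\dots,T_{n-1}$. Hence
\[
\Delta_L(\ell)\leq\tfrac12\E\|\mu*\psi\|_1,\qquad
\psi=\ell^{-1}\big(1_{[0,\ell)}-1_{[\ell,2\ell)}\big).
\]

By stationarity,
$\E|\hat\mu(t)|^2\leq n^{-1}\big(1+2\sum_{k=1}^{n-1}|\E e^{itT_k}|\big)$. Take
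$t=s/\ell$. Bound the terms with $k<k_0$ by 1, and use Lemma \ref{l:slab} and
\eqref{eq:range} for the rest. The error term in that lemma is at most
$Cs^2M^2(M\delta)^{\kappa/4}\leq Cs^2M^{-2}$. Since also $|\hat\mu|\leq1$,
\[
\E|\hat\mu(s/\ell)|^2\leq CM^{-1}(1+s^{-2})+\min(1,Cs^2M^{-2}).
\]
Now $|\hat\psi(s/\ell)|=|1-e^{is}|^2/|s|\leq\min(|s|,4/|s|)$, so Plancherel's
theorem gives
\[
\E\|\mu*\psi\|_2^2\leq C/(\ell M).
\]

Let $R=\ell M^{1-\kappa/4}$. The integral of $|\mu*\psi|$ outside
$[-R,R+2\ell]$ is at most $2\mu(\{|x|>R\})$. Its mean is at most
$C\Sigma_n^2/R^2\leq CM^{-\kappa/2}$. By Cauchy--Schwarz, the integral inside
this interval has mean at most $C(R/(\ell M))^{1/2}=CM^{-\kappa/8}$. Thus
$\Delta_L(\ell)\leq CM^{-\kappa/8}\leq C\delta^{\kappa^2/160}$.
\end{proof}

\subsection{Fast growth}

Assume (F), so that $s_r^2\asymp r^{d-2}K(r)=r^{2d-2}g(r)$. For $x\in\Z^d$
define the discrete gradient $V(x)$, with coordinates
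\[
V_j(x)=S(\Lambda_L+x+e_j)-S(\Lambda_L+x).
\]
For any integer $k$ and $r\geq1$, summing over $y\in\Z^{d-1}$,
\begin{equation}\label{eq:plane}
\sum_{|y|\leq r}G(k,y)\leq C\sum_{1\leq n\leq r}n^{-2}K(n)\leq CK(r)/r,
\end{equation}
by the lower bound in (F). So a set $A$ of diameter at most $2r$ in a
coordinate hyperplane has $\var S(A)\leq C|A|K(r)/r$. In particular, the sum
over a face of $\Lambda_r$ has variance at most $Cs_r^2$. If $B$ is either
$\Lambda_r$ or one of its faces, then
\begin{equation}\label{eq:decor}
\cov(S(B),S(B+z))\leq C|B|^2g(r)\,(1+|z|/r)^{-\kappa}.
\end{equation}
This follows from \eqref{eq:basic} when $|z|\geq2r$, and from Cauchy--Schwarz
otherwise.

\begin{lemma}\label{l:lin}
We have $\|V(0)\|_2\leq Cs_L$, and for $|z|\leq L$,
\begin{align*}
\|V(z)-V(0)\|_2&\leq Cs_L(|z|/L)^{\kappa/4},\\
\|S(\Lambda_L+z)-S_L-z\cdot V(0)\|_2&\leq C|z|s_L(|z|/L)^{\kappa/4}.
\end{align*}
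\end{lemma}
\begin{proof}
Each $V_j$ is a difference of two face sums, which gives the first bound. For
the second it suffices to move one face by $k\leq L$ steps along a coordinate
direction. If the direction lies in the face, at most $2kL^{d-2}$ sites enter
or leave. The change then has variance at most
$CkL^{d-2}K(L)/L\leq Cs_L^2k/L$.

If the direction is normal to the face, say $e_1$, the variance of the change
is at most
\[
2L^{d-1}\sum_{|y|\leq L}|G(0,y)-G(k,y)| .
\]
By \eqref{eq:plane}, the terms with $|y|\leq2k$ add up to at most
$CK(k)/k\leq C(k/L)^\kappa K(L)/L$. By the H\"older bound in (F), the others
add up to at most
\[
C\sum_{2k<n\leq L}n^{-2}K(n)(k/n)^\kappa
\leq C\frac{K(L)}{L}(k/L)^\kappa\log(eL/k).
\]
So this variance is at most $Cs_L^2(k/L)^{\kappa/2}$. The third bound follows
by summing the second along a shortest lattice path from $0$ to $z$.
\end{proof}

We next show that the slope is rarely small. The two faces which make up $V_1$
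are strongly correlated and might cancel. We therefore take differences in the
other directions, which leaves only small, well separated pieces at the
corners.

\begin{lemma}\label{l:ball}
For $1/L\leq\eta\leq1$, we have $\pr(|V_1(0)|\leq\eta s_L)\leq C\eta^c$.
\end{lemma}
\begin{proof}
We may assume that $\eta$ is small. Put $q=d/\kappa$,
$m=\lfloor\eta^{-1/(qd)}\rfloor$ and $r=\lfloor Lm^{-q}\rfloor$. Then $r\geq1$
and $mr\leq L/2$. Let $B=\{0\}\times\{0,\dots,r-1\}^{d-1}$. The cube
$\Lambda_r$ is a union of $r$ translates of $B$, so
$\E|S(B)|\geq\E|S_r|/r\geq cs_r$. By Lemma \ref{l:nd} there is $b\asymp s_r$
with $\pr(S(B)\geq b)\geq c$. Moreover, by \eqref{eq:basic},
\[
2^{1-d}b\geq c(r/L)^{d-1}s_L\geq c\eta^{(d-1)/d}s_L\geq\eta s_L .
\]
So it is enough to bound $\pi=\pr(|V_1(0)|\leq2^{1-d}b)$.

Choose $x^0,x^1$ uniformly from $\{0\}\times\{0,r,\dots,(m-1)r\}^{d-1}$,
independently of each other and of $X$. For
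$\omega=(\omega_2,\dots,\omega_d)\in\{0,1\}^{d-1}$ put
$x^\omega=(0,x_2^{\omega_2},\dots,x_d^{\omega_d})$, and let
\[
T=\sum_\omega(-1)^{\omega_2+\dots+\omega_d}\,V_1(x^\omega).
\]
For any fixed function $\varphi\geq0$, applying Cauchy--Schwarz once in each
coordinate gives the usual box inequality
$\E\prod_\omega\varphi(x^\omega)\geq(\E\varphi(x^0))^{2^{d-1}}$. Use this,
given $X$, for the indicator of $|V_1(x)|\leq2^{1-d}b$. Jensen's inequality
and stationarity then give
\begin{equation}\label{eq:box}
\pi^{2^{d-1}}\leq\pr(|T|\leq b).
\end{equation}

Now fix $x^0,x^1$. Let $I_j$ be the interval from $\min(x_j^0,x_j^1)$ to
$\max(x_j^0,x_j^1)$, without its right endpoint, and write $k_jr$ for its
length. Then
$1_{[x_j^0,x_j^0+L)}-1_{[x_j^1,x_j^1+L)}=\pm(1_{I_j}-1_{I_j+L})$, so
\[
T=\sum_{\omega\in\{0,1\}^d}\pm S(A+L\omega),\qquad
A=\{0\}\times I_2\times\dots\times I_d .
\]
Replacing $T$ by $-T$ if necessary, we take the sign of $S(A)$ to be positive.
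The set $A$ is a disjoint union of $N=\prod_jk_j\leq m^{d-1}$ translates of
$B$.

Suppose that $N\geq1$. Let $Y_1,\dots,Y_N$ be the sums over these translates,
and collect the other corners into $Y_+$ and $Y_-$ according to sign. By
\eqref{eq:decor},
\[
\var S(A)\leq CN^2b^2k_2^{-\kappa},\qquad
\cov(S(A),Y_-)\leq CN^2b^2(r/L)^\kappa\leq CNb^2/m .
\]
Lemma \ref{l:conc} with $t=b$ bounds the conditional probability that
$|T|\leq b$ by $C(k_2^{-\kappa/2}+m^{-1})$. Since $\pr(N=0)\leq d/m$,
averaging over $x^0,x^1$ gives $\pr(|T|\leq b)\leq Cm^{-\kappa/2}$. With
\eqref{eq:box}, this proves the lemma.
\end{proof}

\begin{proposition}\label{p:fast}
In case {\rm(F)}, $\Delta_L(\ell)\leq C(\ell/\sigma_L)^c+Cs_L/\ell$ for
$s_L\leq\ell\leq\sigma_L$.
\end{proposition}
\begin{proof}
Put $\delta=\ell/\sigma_L\in[1/L,1]$, $\gamma=\kappa/10$ and
$n=\lceil L\delta^{1-\gamma}\rceil\leq L$. Then
$ns_L\asymp\ell\delta^{-\gamma}$. With $\Theta'$ a further independent uniform
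variable, compare
\[
Y=S(\Lambda_L+\lfloor n\Theta'\rfloor e_1)\qquad\text{and}\qquad
Y'=S_L+n\Theta'V_1(0).
\]
The variable $Y$ has the law of $S_L$. By Lemma \ref{l:lin},
\[
\E|Y-Y'|\leq Cns_L(n/L)^{\kappa/4}+Cs_L\leq C\ell\delta^{\kappa/8}+Cs_L .
\]
Given $X$, the variable $Y'$ is uniform on an interval of length $n|V_1(0)|$.
Lemma \ref{l:ball} with $\eta=\delta^{\gamma/2}$ therefore gives
\[
\Delta_{Y'}(\ell)\leq\E\min\Big(1,\frac{\ell}{n|V_1(0)|}\Big)
\leq C\eta^c+C\delta^{\gamma/2}.
\]
The result follows from \eqref{eq:Delta}.
\end{proof}

This bound gives nothing when $\ell\asymp s_L$, since one step of the cube then
changes the sum by about $\ell$. That scale is needed for Theorem
\ref{t:local} when $K(L)\asymp L^2$. We reach it by moving in all directions at
once, and showing that the coordinates of the limiting gradient are rationally
independent.

\begin{lemma}\label{l:irr}
If $V(0)/s_L\Rightarrow v$ along a subsequence, then $\pr(z\cdot v=0)=0$ for
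every $z\in\Z^d\setminus\{0\}$.
\end{lemma}
\begin{proof}
By Lemma \ref{l:lin}, the fields
\[
x\mapsto\big(S(\Lambda_L+\lfloor Lx\rfloor)/\sigma_L,\
V(\lfloor Lx\rfloor)/s_L\big),\qquad x\in\R^d,
\]
are bounded and asymptotically equicontinuous in $L^2$. By a diagonal
argument, their finite-dimensional distributions converge along a further
subsequence to those of a field $(\xi(x),v(x))$, where $v(0)$ has the law of
$v$. The limit is unchanged if $\lfloor Lx\rfloor$ is altered by $o(L)$, so it
is stationary. By Lemma \ref{l:lin} and Fatou's lemma, $v(\cdot)$ is
continuous in $L^2$ and is the $L^2$ gradient of $\xi$. We take a measurable
version. We may also assume that $\sigma_{\lfloor\rho L\rfloor}/\sigma_L\to
w_\rho$ for each rational $\rho\in(0,1)$, and $w_\rho>0$ by \eqref{eq:basic}.

Put $\zeta=z\cdot v(\cdot)$ and $E=\{\zeta(0)=0\}$, and let $\mathcal Z$ be the
zero set of $\zeta$. By stationarity,
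\begin{equation}\label{eq:dens}
\pr(E,\ \zeta(x)\neq0)\leq
\E\int_{[0,1]^d}|1_{\mathcal Z}(y+x)-1_{\mathcal Z}(y)|\,dy\longrightarrow0
\qquad(x\to0),
\end{equation}
using continuity of translation in $L^1$ and bounded convergence.

For $\omega\in\{0,1\}^d$ write $(-1)^\omega=(-1)^{\omega_1+\dots+\omega_d}$,
and define $\Box_\rho\xi(x)=\sum_\omega(-1)^\omega\xi(x+\rho\omega)$. On the
lattice, with $r=\lfloor\rho L\rfloor$,
\begin{equation}\label{eq:corner}
\sum_\omega(-1)^\omega S(\Lambda_L+y+r\omega)
=\sum_\omega(-1)^\omega S(\Lambda_r+y+L\omega).
\end{equation}
A unit step in $y$ changes the right side by at most $Cs_r$ in $L^2$. Hence
$\|\Box_\rho\zeta(x)\|_2\leq C|z|w_\rho/\rho$.

Fix $m$, and put $W_j=\Box_\rho\xi(j\rho z)/w_\rho$ for $0\leq j<m$. Then
\[
W_j-W_0=w_\rho^{-1}\int_0^{j\rho}\Box_\rho\zeta(tz)\,dt .
\]
By \eqref{eq:dens}, $\pr(E,\ \Box_\rho\zeta(tz)\neq0)\to0$ as $\rho\to0$,
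uniformly in $0\leq t\leq m\rho$. So Cauchy--Schwarz gives
\begin{equation}\label{eq:frozen}
\max_{j<m}\E\big(1_E|W_j-W_0|\big)\to0\qquad(\rho\to0).
\end{equation}

On the other hand, the $W_j$ are non-degenerate and weakly dependent. Let $T$
be the right side of \eqref{eq:corner} at $y=0$, and let
$\theta(x)=\max(-1,\min(x,1))$. Condition \ref{c:nd}, Lemma \ref{l:nd},
\eqref{eq:newcov} and \eqref{eq:decor} give
\[
\E|T|\geq\E\,T\theta(U_r)\geq(c-C\rho^\kappa)\sigma_r .
\]
First moments pass to the limit, so $\E|W_j|\geq c$ for small $\rho$. If
$2m\rho|z|\leq1$, each small cube which \eqref{eq:corner} uses at $y=irz$ is
displaced by at least $|i-j|r$ from each one used at $y=jrz$. So by
\eqref{eq:newcov}, \eqref{eq:decor} and Fatou's lemma, both
$\overline W=m^{-1}\sum_jW_j$ and $m^{-1}\sum_j|W_j|$ have variance at most
$Cm^{-\kappa}$. Since $\E\overline W=0$,
\begin{align*}
c\,\pr(E)-Cm^{-\kappa/2}&\leq\E\Big(1_E\,\frac1m\sum_j|W_j|\Big)\\
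&\leq Cm^{-\kappa/2}+2\max_{j<m}\E\big(1_E|W_j-W_0|\big).
\end{align*}
The constants do not depend on $m$ or $\rho$. Letting $\rho\to0$, using
\eqref{eq:frozen}, and then letting $m\to\infty$ gives $\pr(E)=0$.
\end{proof}

\begin{proposition}\label{p:gap}
In case {\rm(F)}, if $\ell_L\asymp s_L$ then $\Delta_L(\ell_L)\to0$.
\end{proposition}
\begin{proof}
Passing to subsequences, we may assume that
$\ell_L/s_L\to\lambda\in(0,\infty)$ and $V(0)/s_L\Rightarrow v$. Fix $n$, and
let $y$ be uniform on $\Lambda_n$ and independent of $X$. For $a\in\R^d$ put
$\Phi_n(a,\lambda)=\Delta_{y\cdot a}(\lambda)$. This is a bounded continuous
function on $\R^d\times(0,\infty)$, by scaling and \eqref{eq:Delta}.

By Lemma \ref{l:lin}, $S(\Lambda_L+y)-S_L-y\cdot V(0)$ is $o(s_L)$ in $L^2$.
Using \eqref{eq:Delta} and conditioning on $X$, we obtain
\[
\limsup_L\Delta_L(\ell_L)\leq\E\Phi_n(v,\lambda).
\]
For any $z\in\Z^d$,
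\[
\Phi_n(v,\lambda)\leq\tv(y,y+z)+\frac{|z\cdot v-\lambda|}{\lambda}
\leq\frac{d|z|}{n}+\frac{|z\cdot v-\lambda|}{\lambda}.
\]
Since $d\geq2$, Lemma \ref{l:irr} shows that $\{z\cdot v:z\in\Z^d\}$ is almost
surely dense in $\R$. So $\Phi_n(v,\lambda)\to0$ almost surely as
$n\to\infty$, and bounded convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:key}]
In case (S), Proposition \ref{p:slow} with $\epsilon=1$ bounds the sum over
$s_L\leq2^j\leq\delta\sigma_L$ by $C\delta^c$. There are boundedly many other
terms, each at most $C_\epsilon(s_L/\sigma_L)^c$, which tends to zero.

In case (F), fix $M\geq1$. Proposition \ref{p:fast} bounds the sum over
$Ms_L\leq2^j\leq\delta\sigma_L$ by $C\delta^c+C/M$. There are boundedly many
other terms, and they tend to zero by Proposition \ref{p:gap}. Now let
$M\to\infty$.
\end{proof}

\section{Examples}\label{s:ex}

We use a standard fact. A sum $Y$ of $N$ independent Bernoulli variables, with
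parameters bounded away from 0 and 1, is unimodal with largest atom at most
$CN^{-1/2}$. Hence
\begin{equation}\label{eq:bern}
\tv(Y,Y+t)\leq C|t|N^{-1/2}\qquad(t\in\Z).
\end{equation}

{\bf Gibbs fields.} Suppose that $X$ is a Gibbs field with a translation
invariant interaction of finite range. Given the spins off a sufficiently
sparse sublattice, those on it are independent, and $N\asymp L^d$ of them lie
in $\Lambda_L$. For a bounded interaction and spins taking two values one
apart, \eqref{eq:bern} gives Condition \ref{c:loc}(b).

For real spins, suppose that the Fisher information $J_u$ of the conditional
law of $X_u$ has finite mean. By sub-additivity, the conditional Fisher
information of $S_L$ is at most $N^{-2}\sum_uJ_u$, summed over those $N$
sites. Since $\tv(Y,Y+t)\leq|t|\sqrt{J(Y)}/2$, Condition \ref{c:loc}(a)
follows. Neither argument restricts the temperature.

{\bf Spins in a Gaussian environment.} Each exponent $\alpha>0$ other than
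$d-1$ occurs. Let $\Gamma$ be a centred Gaussian field with covariance
$r(u)=(1+\|u\|_2^2)^{-\alpha/2}$, and let $\psi:\R\to[\frac13,\frac23]$ be
increasing and non-constant. Given $\Gamma$, take independent Bernoulli
variables with parameters $\psi(\Gamma_u)$, and subtract their unconditional
mean. This system is FKG by Pitt's theorem \cite{pitt}, and \eqref{eq:bern}
gives Condition \ref{c:loc}(b).

For $u\neq0$ the Hermite expansion gives $G(u)=\sum_{k\geq1}c_k^2r(u)^k$, with
$c_1>0$ and $\sum c_k^2<\infty$. So $G(u)\asymp|u|^{-\alpha}$, and $G(u)$ is a
Lipschitz function of $r(u)\leq r(e_1)<1$. Thus Condition \ref{c:reg} holds.
Finally, if $Z$ is the standardised sum of $\Gamma$ over $\Lambda_L$, then
$c\leq\E U_LZ\leq M\E|U_L|+\|Z1_{|Z|>M}\|_2$. Taking $M$ large gives Condition
\ref{c:nd}.

\begin{proof}[Proof of Corollary \ref{c:voter}]
In the voter model each site, at the rings of a rate 1 clock, copies a
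uniformly chosen neighbour. The equilibrium in question is the limit of the
process started from product measure of density $\varrho$. It is FKG, and
$G(u)$ is $\varrho(1-\varrho)$ times the probability that simple random walk
from $u$ hits the origin \cite[Chapters II and V]{liggett}. Hence
$G(u)=c\|u\|_2^{2-d}(1+O(|u|^{-2}))$ \cite[Chapter 4]{ll}, and Condition
\ref{c:reg} holds in case (F), with $K(L)\asymp L^2$.

Bramson and Griffeath \cite{bg} for $d=3$, and Z\"ahle \cite{zahle} for
$d\geq3$, prove that $L^{-(d+2)/2}\sum_u\varphi(u/L)X_u$ converges, for smooth
$\varphi$ of compact support, to the centred normal law with the limiting
variance. For any $\varphi$ supported in a fixed compact set, the variance of
this sum is at most $CL^{-d}\sum_u\varphi(u/L)^2$. We may therefore
approximate the indicator of the unit cube, and $U_L\Rightarrow N(0,1)$.

It remains to check Condition \ref{c:loc}(b). Run the stationary process over
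the time interval $[0,1]$. Call a site \emph{free} if its clock rings, no clock
of a neighbour rings, and its neighbours are not unanimous at time 0.
Condition on the initial state, on all the clocks, and on the choices made at
sites which are not free. No site copies a free site. So at time 1 the other
sites are determined, and the free sites are independent Bernoulli variables
with parameters in $[\frac1{2d},1-\frac1{2d}]$.

The number of free sites in $\Lambda_L$ has mean $c_0L^d$, where $c_0>0$
because $G(2e_1)<G(0)$. By independence of the clocks and \eqref{eq:newcov},
its variance is at most $CL^{d+2}$. So it exceeds $c_0L^d/2$ except with
probability $CL^{2-d}$, and \eqref{eq:bern} gives Condition \ref{c:loc}(b).

Corollary \ref{c:clt} now gives $D(\widetilde U_L\|\phi)\to0$. The two claims
follow from Pinsker's inequality and \eqref{eq:D} respectively.
\end{proof}

\begin{thebibliography}{99}

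\bibitem{barron} A.~R. Barron. Entropy and the central limit theorem.
{\em Ann. Probab.} 14:336--342, 1986.

\bibitem{berman} S.~M. Berman. Local times and sample function properties of
stationary Gaussian processes. {\em Trans. Amer. Math. Soc.} 137:277--299, 1969.

\bibitem{bg} M.~Bramson and D.~Griffeath. Renormalizing the 3-dimensional voter
model. {\em Ann. Probab.} 7:418--432, 1979.

\bibitem{bn} J.-C. Breton and I.~Nourdin. Error bounds on the non-normal
approximation of Hermite power variations of fractional Brownian motion.
{\em Electron. Commun. Probab.} 13:482--493, 2008.

\bibitem{bulinski} A.~V. Bulinski. Central limit theorem for positively
associated stationary random fields. {\em Vestnik St. Petersburg Univ. Math.}
44:89--96, 2011.

\bibitem{cgn} F.~Camia, C.~Garban and C.~M. Newman. Planar Ising magnetization
field II. Properties of the critical and near-critical scaling limits.
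{\em Ann. Inst. H. Poincar\'e Probab. Statist.} 52:146--161, 2016.

\bibitem{cs} E.~A. Carlen and A.~Soffer. Entropy production by block variable
summation and central limit theorems. {\em Comm. Math. Phys.} 140:339--371, 1991.

\bibitem{chenshao} L.~H.~Y. Chen and Q.-M. Shao. Normal approximation under
local dependence. {\em Ann. Probab.} 32:1985--2028, 2004.

\bibitem{dls} Yu.~A. Davydov, M.~A. Lifshits and N.~V. Smorodina. {\em Local
Properties of Distributions of Stochastic Functionals}. Amer. Math. Soc., 1998.

\bibitem{dt} R.~L. Dobrushin and B.~Tirozzi. The central limit theorem and the
problem of equivalence of ensembles. {\em Comm. Math. Phys.} 54:173--192, 1977.

\bibitem{fps} T.~Fortune, M.~Peligrad and H.~Sang. A local limit theorem for
linear random fields. arXiv:2007.05036.

\bibitem{gk} B.~V. Gnedenko and V.~Yu. Korolev. {\em Random Summation: Limit
Theorems and Applications}. CRC Press, 1996.

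\bibitem{herrndorf} N.~Herrndorf. An example on the central limit theorem for
associated sequences. {\em Ann. Probab.} 12:912--917, 1984.

\bibitem{johnson} O.~Johnson. An information-theoretic Central Limit Theorem
for finitely susceptible FKG systems. arXiv:math/0109156.

\bibitem{ll} G.~F. Lawler and V.~Limic. {\em Random Walk: A Modern
Introduction}. Cambridge University Press, 2010.

\bibitem{liggett} T.~M. Liggett. {\em Interacting Particle Systems}. Springer,
1985.

\bibitem{newman} C.~M. Newman. Normal fluctuations and the FKG inequalities.
{\em Comm. Math. Phys.} 74:119--128, 1980.

\bibitem{nps} I.~Nourdin, G.~Peccati and Y.~Swan. Entropy and the fourth moment
phenomenon. {\em J. Funct. Anal.} 266:3170--3207, 2014.

\bibitem{ov} G.~L. O'Brien and W.~Vervaat. Marginal distributions of
self-similar processes with stationary increments. {\em Z. Wahrsch. Verw.
Gebiete} 64:129--138, 1983.

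\bibitem{pitt} L.~D. Pitt. Positively correlated normal variables are
associated. {\em Ann. Probab.} 10:496--499, 1982.

\bibitem{ps} A.~Procacci and B.~Scoppola. On the local central limit theorem
for interacting spin systems. arXiv:2308.06178.

\bibitem{zahle} I.~Z\"ahle. Renormalization of the voter model in equilibrium.
{\em Ann. Probab.} 29:1262--1302, 2001.

\end{thebibliography}

\end{document}
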